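\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\conv}{\mathop{\ast}}

\allowdisplaybreaks

\title{Channel Coding and Lossy Source Coding with Sparse Matrices:
A Provably Accurate Sum-Product Generator for Finite-State Models}
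\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muramatsu's coding theorems for sparse matrices over a finite field rely on
an ideal constrained random number generator and on decoding by exhaustive
search. An ensemble of matrices with row and column weights $O(\log n)$ is
introduced for which both can be replaced by one pass of message passing.
The ensemble does not depend on the channel or source distribution. With
the ideal encoder and decoder it attains Muramatsu's rates, up to any fixed
gap, for all general channels and sources. When the joint process is
memoryless or has a bounded number of hidden states, a sum-product encoder
and a max-product decoder attain the same rates, and the output of the
encoder is close in variational distance to that of the ideal encoder.
Symmetry, stationarity and mixing are not assumed. For a fixed gap and a
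fixed error probability, the algorithms pass messages about blocks of a
constant number of symbols and use $O(n\log n)$ arithmetic operations.
\end{abstract}

\section{Introduction}

Our purpose is to prove that the sparse-matrix codes of
Muramatsu~\cite{M13} can be encoded and decoded by message passing, for
suitably chosen matrices and finite-state channels and sources. Let $\X$ be
a finite field, $\mu$ a distribution on $\X^n$, and $A$ a matrix. Given a
vector $\cc$, a {\em constrained random number generator} outputs a
solution $\xx$ of $A\xx=\cc$ with probability
\begin{equation}
  \frac{\mu(\xx)}{\mu(\{\xx':A\xx'=\cc\})}.
  \label{eq:crng}
\end{equation}
From this generator and two matrices of column weight $O(\log n)$,
\cite[Theorems 1 and 3]{M13} obtain a channel code of rate close to
$\uH(\XX)-\oH(\XX|\YY)$ and a lossy source code of rate close to
$\oH(\XX)-\uH(\XX|\YY)$, for general channels and sources.

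Those theorems concern the ideal generator and a maximum a posteriori (MAP)
decoder. For memoryless models, \cite{M13} proposes to implement both by
the sum-product algorithm. However, the correctness of the generator
\cite[Theorem 5]{M13} is proved under the assumption that all marginals are
computed exactly, which is not guaranteed on a graph with cycles. Muramatsu
and Miyake~\cite{MM16} weaken the conditions on the matrices and allow any
decoder for source coding with side information, but they keep the ideal
generator. Mondelli, Hassani and Urbanke~\cite{MHU14} describe a spatially
coupled version of the code, called the integrated scheme, and point out
that it has no formal proof. The related belief-propagation encoders of
\cite{AMV13} and \cite{LLL22} are supported by simulations and, in
\cite{AMV13}, by the cavity method. We know of no published proof that a
message-passing implementation of the codes of \cite{M13} reaches the rates
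above.

Our first contribution is an ensemble of sparse matrices on which the
generator provably works. The nodes of the factor graph are placed on a
line, and the lengths of any two edges at a node differ by a factor of at
least two. The edges that cross any given point then form a forest. The
generator sweeps along the line, uses only the checks that it has passed,
and computes every message once. For a product distribution $\mu$ whose
entropy per symbol exceeds the rate of $A$ by a fixed gap, its output is
close to (\ref{eq:crng}) in variational distance, on average over $A$ and
$\cc$ (Theorem~\ref{thm:generator}).

Our second contribution is a stronger form of the two coding theorems for
sparse matrices (Theorems~\ref{thm:channel} and~\ref{thm:lossy}). For any
fixed gap, the new ensemble retains the conclusions of \cite{M13} for all
general channels and sources. In addition, the same matrices admit encoding
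and decoding in $O(n\log n)$ operations whenever the joint process has a
bounded number of hidden states. This class contains the non-stationary
asymmetric memoryless models for which \cite{M13} proposed its algorithm.
It also contains time-varying finite-state models with no mixing at all.
The fast channel code extends to every jointly stationary input--output
pair with a finite-state input (Corollary~\ref{cor:stationary}).

Fast codes of other kinds are known. Spatially coupled codes achieve the
capacity of binary symmetric-output memoryless channels~\cite{KRU12}, and
they extend to asymmetric channels when a separate shaping device is
added~\cite{MHU14}. Polar codes, whose matrices are dense, cover stationary
memoryless sources and asymmetric channels~\cite{KU10}\cite{HY13},
non-stationary memoryless symmetric channels~\cite{Mah16}, and stationary
processes with mixing conditions~\cite{ST16}\cite{ST18}. On stationary
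memoryless models they have a much better dependence on the gap and on the
error probability than our codes. Our variable nodes are blocks of a
constant number of symbols, and the constant in our operation count is
exponential in a power of the inverse gap. The constant in the weight bound
also depends on the gap. We make no claim about the sum-product algorithm
on the unstructured ensemble of \cite{M13}.

Several of our tools come from earlier work. The recursion of our messages
is close to the slow polarization step of \c{S}a\c{s}o\u{g}lu and
Wang~\cite{SW13}, who follow it with a polar transform to make it reliable.
Sweeping along a graph is familiar from windowed decoding~\cite{ISUW11}.
The comparison of a sequential encoder with the true joint distribution is
the method of \cite{KU10}\cite{HY13}. Our treatment of general sources
adapts the entropy-sampling argument of Nisan and Zuckerman~\cite{NZ96}.

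Section~\ref{sec:model} fixes the models, and Section~\ref{sec:ensemble}
defines the ensemble. Sections~\ref{sec:channel} and~\ref{sec:lossy} state
the coding theorems. Section~\ref{sec:algorithm} gives the algorithms. The
proofs are collected in Section~\ref{sec:proof}, and standard estimates are
in the Appendix.

\section{Formal Description of Channels and Sources}
\label{sec:model}

Let $\X=\GF(q)$, and let $\log$ denote the logarithm to base $q$. Any other
finite alphabet can be embedded in a field by giving probability zero to
the extra symbols. The alphabet $\Y$ is arbitrary. We write $\|\cdot\|$ for
the variational ($\ell_1$) norm, $U$ for a uniform distribution, and $A\mu$
for the image of a measure $\mu$ under a matrix $A$. The weight of a row or
column is its number of nonzero entries.

A {\em general pair} is any sequence
$(\XX,\YY)=\{(X^n,Y^n)\}_{n=1}^\infty$ of random variables on
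$\X^n\times\Y^n$. In channel coding, $X^n$ is the input and $Y^n$ is the
output. In lossy source coding, $Y^n$ is the source and $X^n$ is the output
of a test channel. Following \cite{HAN}, let
\begin{align*}
  \oH(\XX|\YY)&\equiv\inf\Bigl\{a:\lim_{n\to\infty}
  P\bigl(-\tfrac1n\log\mu_{X^n|Y^n}(X^n|Y^n)>a\bigr)=0\Bigr\},\\
  \uH(\XX|\YY)&\equiv\sup\Bigl\{a:\lim_{n\to\infty}
  P\bigl(-\tfrac1n\log\mu_{X^n|Y^n}(X^n|Y^n)<a\bigr)=0\Bigr\}.
\end{align*}
Taking $Y^n$ constant defines $\oH(\XX)$ and $\uH(\XX)$.

\begin{df}
A pair $(\XX,\YY)$ {\em has $S$ states} if for every $n$ there are random
variables $\Sigma_0,\ldots,\Sigma_n\in\{1,\ldots,S\}$ such that the
conditional distribution of $(X_i,Y_i,\Sigma_i)$ given
$(X_1^{i-1},Y_1^{i-1},\Sigma_0^{i-1})$ depends only on $\Sigma_{i-1}$. This
transition law may vary arbitrarily with $i$ and $n$. The same term is
applied to $\XX$ alone by taking $Y^n$ constant.
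\end{df}

The case $S=1$ is that of non-stationary memoryless pairs. A Markov input
to a finite-state channel is another example. The encoder and decoder know
the transition laws but do not observe the states. An {\em operation} is an
arithmetic operation or comparison on real numbers or field elements, an
evaluation of a transition density, or the drawing of a uniform random
number in $[0,1)$.

\section{Lacunary Ensemble of Sparse Matrices}
\label{sec:ensemble}

\subsection{Definition of the Graph and Basic Properties}

Let $T\geq1$ be an integer, $N\equiv3T$, and let $K\geq4$ be an even
integer. Each node has a {\em time} in $\{1,\ldots,4T\}$. There is one
{\em check node} at each time that is odd or at most $2T$. There is one
{\em variable node} at each time that is even or greater than $2T$. This
gives $N$ nodes of each kind. We use $u$ for check nodes, $v$ for variable
nodes, and $t_u,t_v$ for their times. The {\em depth} of a node at time $t$
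is $\min\{t,4T+1-t\}$. The {\em length} of an edge $(u,v)$ is $t_v-t_u$.
There are two kinds of edges.
\begin{itemize}
\item A {\em long edge} joins the $j$-th check node to the $j$-th variable
node, counted in order of time, for $1\leq j\leq N$.
\item Let $d_i\equiv K^i+(i\bmod2)$ for $i\geq1$. A {\em short edge} joins
$u$ and $v$ if, for some $i$, we have $t_v-t_u=d_i$ and both nodes have
depth at least $4d_i$.
\end{itemize}
The times of the ends of the $j$-th long edge are $(j,2j)$ for $j\leq T$,
$(j,j+T)$ for $T<j\leq2T$, and $(2j-2T-1,j+T)$ for $j>2T$. In each case its
length is at least half the depth of either end. Since also
$d_{i+1}\geq2d_i$, the graph is {\em lacunary}:
\begin{equation}
  \text{the lengths of two edges at one node differ by a factor of at
  least }2.
  \label{eq:lacunary}
\end{equation}
The reflection $t\mapsto4T+1-t$ preserves the graph and exchanges the two
kinds of nodes.

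The {\em rank} of an edge at one of its ends is its position among the
edges at that node in order of decreasing length. Thus long edges have
rank~$1$. Let $G_t$ be the subgraph formed by the edges $(u,v)$ with
$t_u<t\leq t_v$. The next lemma is proved in
Section~\ref{sec:proof-graph}.

\begin{lem}
\label{lem:graph}
\begin{enumerate}
\item[(i)] Every $G_t$ is a forest. Suppose that a component is rooted at a
variable node of time $t$ or at a check node of time $t-1$. Then the edges
from any other node of the component to its children are exactly the edges
of the whole graph at that node that are longer than its parent edge.
\item[(ii)] The ranks of an edge at its two ends differ by a factor of at
most $2$.
\item[(iii)] All degrees are at most $1+\log_KN$. For every integer
$s\geq1$, at most $10K^{2s}$ nodes of each kind have degree at most $s$.
\end{enumerate}
\end{lem}

For a set $J$ of nodes of one kind, let $\partial J$ be its set of
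neighbors, and let $\partial_tJ$ be its set of neighbors in $G_t$. The long
edges form a perfect matching, so $|\partial J|\geq|J|$. Let $J$ be a
nonempty set of variable nodes whose earliest node, called its root, has
time $t$. We call $J$ a {\em cluster} if $J\cup\partial_tJ$ induces a
connected subgraph of $G_t$, and we then put $M(J)\equiv|\partial_tJ|$. The
bounds in the following lemma do not depend on $N$. The proof is in
Section~\ref{sec:proof-count}.

\begin{lem}
\label{lem:count}
Every cluster satisfies $M(J)\geq|J|$. If $\Lambda\equiv640K^2$ and
$0<\Lambda\theta\leq1/2$, then
\[
  \sum_{J\text{ cluster}}\theta^{M(J)}\leq2\Lambda\theta,
  \qquad
  \sum_{J\neq\emptyset}\theta^{|\partial J|}\leq4\Lambda\theta.
\]
The second sum may be taken either over all sets of variable nodes or over
all sets of check nodes.
\end{lem}

\subsection{Ensemble of Matrices}
\label{sec:matrices}

Let $b$ and $\ell$ be positive integers and $n=bN$. Assign the $n$
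coordinates to the variable nodes uniformly at random, $b$ to each node. We
call this assignment the {\em interleaver}, and write $\xx_v\in\X^b$ for
the block of $\xx$ assigned to $v$. Independently for each edge $e$, draw a
uniform $\ell\times b$ matrix $A_e$. Define the $\ell N\times n$ matrix $A$
by
\[
  (A\xx)_u\equiv\sum_{e=(u,v)}A_e\xx_v\in\X^\ell
  \quad\text{for each check node }u.
\]
This is the {\em lacunary ensemble} of rate $\rho\equiv\ell/b$. Its row and
column weights are at most $\max\{b,\ell\}(1+\log_Kn)$.

For a margin $\gamma\in(0,1]$, put
\begin{equation}
\begin{gathered}
  \eta\equiv1-q^{-\gamma/4},\qquad
  L\equiv\log(q/\eta),\qquad
  g\equiv\lceil4/\gamma\rceil,\\
  \theta\equiv\exp\Bigl(-\frac{\gamma^2b}{72L^2}\Bigr),\qquad
  \zeta\equiv40g^2K^{2g}\theta.
\end{gathered}
\label{eq:constants}
\end{equation}
We always take $b$ large enough that $\zeta\leq1/2$. Note that $L\geq1$,
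$q^{-\gamma b/4}\leq\theta$ and $\Lambda\theta\leq\zeta$.

The next two lemmas take the place of the balanced-coloring and
collision-resistance lemmas of \cite{M13}. They hold for every distribution
$\mu$ on $\X^n$. They are proved directly, without the hash property, in
Section~\ref{sec:proof-general}.

\begin{lem}
\label{lem:balance}
For $A$ drawn from the lacunary ensemble,
\[
  E_A\|A\mu-U\|\leq12\sqrt\zeta
  +2\mu\bigl(\{\xx:\mu(\xx)>q^{-n(\rho+\gamma)}\}\bigr).
\]
\end{lem}

\begin{lem}
\label{lem:collision}
Let $X^n$ have distribution $\mu$. Averaged over $A$, the probability that
the MAP estimate of $X^n$ from $AX^n$ is wrong is at most
\[
  8\zeta+\mu\bigl(\{\xx:\mu(\xx)<q^{-n(\rho-\gamma)}\}\bigr).
\]
\end{lem}

\section{Construction of Channel Code}
\label{sec:channel}

The code has the form introduced in \cite{M13}. The encoder and decoder
share an $l_A\times n$ matrix $A$, an $l_B\times n$ matrix $B$, and a
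vector $\cc\in\X^{l_A}$. The message $\mm$ is uniform on $\X^{l_B}$. In the
{\em ideal code}, the channel input is drawn from $\mu_{X^n}$ conditioned
on
\begin{equation}
  A\xx=\cc,\qquad B\xx=\mm,
  \label{eq:constraints}
\end{equation}
and an error is declared if this event has probability zero. On receiving
$\yy$, the decoder outputs $B\widehat\xx$, where
\begin{equation}
  \widehat\xx\equiv\arg\max_{\xx:A\xx=\cc}\mu_{X^n|Y^n}(\xx|\yy).
  \label{eq:map}
\end{equation}

The {\em sweep code} uses the same $(A,B,\cc)$. It produces the channel
input with the sum-product generator of Section~\ref{sec:algorithm}, which
either satisfies (\ref{eq:constraints}) exactly or declares an error. It
computes its estimate $\widehat\xx$ with the max-product decoder of that
section. Declared errors are included in all error probabilities. Our main
theorem is proved in Section~\ref{sec:proof-main}.

\begin{thm}
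\label{thm:channel}
Fix $q$, an integer $S\geq1$, and $\e\in(0,1]$. There is a constant $C$
with the following property. For any $r,R\in(0,1]$ and $\delta\in(0,1)$
there is a sequence of ensembles of pairs $(A,B)$, depending only on
$(q,S,\e,r,R,\delta)$, such that for all sufficiently large $n$
\[
  r\leq\frac{l_A}n\leq r+\frac\e4,\qquad
  R\leq\frac{l_B}n\leq R+\frac\e4,
\]
and all rows and columns of $A$ and $B$ have weight at most $C\log n$. Let
$(\XX,\YY)$ be any general pair with
\begin{equation}
  r\geq\oH(\XX|\YY)+\e,\qquad r+R\leq\uH(\XX)-\e.
  \label{eq:channel-rates}
\end{equation}
Then, for all sufficiently large $n$, the following bounds hold on average
over the ensemble and a uniform $\cc$. They also hold simultaneously for
some $(A,B,\cc)$.
\begin{enumerate}
\item[(a)] The ideal code has error probability at most $\delta$.
\item[(b)] If $(\XX,\YY)$ has $S$ states, the sweep code has error
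probability at most $\delta$. Its encoder and decoder use at most
$C\delta^{-C}n\log n$ operations. The variational distance between the
outputs of the sweep encoder and the ideal encoder, averaged over the
message, is at most $\delta$.
\end{enumerate}
\end{thm}

In particular, with $S=1$ and an optimal input distribution, the sweep code
approaches the capacity of every stationary memoryless channel with a
finite input alphabet.

\begin{rem}
The constant $C$ does not depend on $\delta$. For a given pair we may
therefore let $\delta$ tend to zero slowly with $n$. In case (b) this gives
vanishing error probability with weights $O(\log n)$ and, for example,
$O(n\log^2n)$ operations.
\end{rem}

For stationary pairs the channel need not have finitely many states. The
following corollary is proved in Section~\ref{sec:proof-stationary}.

\begin{cor}
\label{cor:stationary}
Let $(\XX,\YY)$ be a jointly stationary process satisfying
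(\ref{eq:channel-rates}), and let $\XX$ have $S$ states. For every
$\delta>0$ and all sufficiently large $n$ there is a sweep code of rate at
least $R$ and error probability at most $\delta$, with weights $O(\log n)$
and $O(n\log n)$ operations. Here the constants depend on the pair and on
$\e$ and $\delta$, and an evaluation of $\mu_{X^k|Y^k}$ for one fixed $k$
counts as an operation.
\end{cor}

\section{Construction of Lossy Source Code}
\label{sec:lossy}

Let $d_n:\X^n\times\Y^n\to[0,\infty)$ be any distortion function. Again
$(A,B,\cc)$ is shared. Given a source output $\yy$, the encoder of the
{\em ideal code} of \cite{M13} draws $\xx$ from $\mu_{X^n|Y^n}(\cdot|\yy)$
conditioned on $A\xx=\cc$, and sends $\mm=B\xx$. The decoder outputs a
solution of (\ref{eq:constraints}) that maximizes $\mu_{X^n}$. The
{\em sweep code} replaces these two steps by the algorithms of
Section~\ref{sec:algorithm}. For a distortion level $D$, an error occurs if
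the encoder declares one or if the distortion exceeds $D$. The next theorem
is also proved in Section~\ref{sec:proof-main}.

\begin{thm}
\label{thm:lossy}
Take the constant $C$ and the ensembles of Theorem~\ref{thm:channel}. Let
$(\XX,\YY)$ be any general pair with
\[
  r\leq\uH(\XX|\YY)-\e,\qquad r+R\geq\oH(\XX)+\e.
\]
Then, for all sufficiently large $n$, the following bounds hold on average
over the ensemble and a uniform $\cc$. They also hold simultaneously for
some $(A,B,\cc)$.
\begin{enumerate}
\item[(a)] The ideal code has error probability at most
$P(d_n(X^n,Y^n)>D)+\delta$.
\item[(b)] If $(\XX,\YY)$ has $S$ states, the sweep code satisfies the same
bound. Its encoder and decoder use at most $C\delta^{-C}n\log n$
operations. The variational distance between the outputs of the two
encoders, averaged over the source, is at most $\delta$.
\end{enumerate}
\end{thm}

\begin{rem}
The function $d_n$ need not be additive or bounded, because the generator
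is accurate in variational distance on the whole block.
\end{rem}

\section{Generation and Decoding by One Pass of Message Passing}
\label{sec:algorithm}

\subsection{Product Distributions}

Let $A$ belong to the lacunary ensemble, let $\cc=(\cc_u)$ be given, and
let $\nu=\prod_{i=1}^n\nu_i$ be a product distribution. Write $\nu_v$ for
its marginal on the block of $v$. For an edge $e=(u,v)$, the notation
$f\succ_ue$ means that $f$ is an edge at $u$ longer than $e$. The relations
$\prec_u$ and $\succ_v$ are defined in the same way. The messages on $e$
are
\begin{align}
  \pi_e(\zz)&\propto\nu_v(\zz)\prod_{f\succ_ve}\sigma_f(\zz),
  \label{eq:pi}\\
  w_e&\equiv\conv_{f\succ_ue}A_f\pi_f,
  \label{eq:w}\\
  \sigma_e(\zz)&\equiv
  w_e\Bigl(\cc_u-A_e\zz-\sum_{f=(u,v')\prec_ue}A_f\xx_{v'}\Bigr).
  \label{eq:sigma}
\end{align}
Here $\pi_e$ is normalized to be a distribution on $\X^b$, the symbol
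$\conv$ denotes convolution on $\X^\ell$, and an empty convolution is the
point mass at zero. The recursion terminates because it always passes to
longer edges.

\medskip
\noindent{\bf Sweep Generator:}
\begin{enumerate}
\item Let $v$ be the earliest variable node that has no value.
\item Evaluate $\sigma_e$ for all edges $e$ at $v$ by
(\ref{eq:pi})--(\ref{eq:sigma}). Store every message when it is first
computed, and never update it.
\item Draw $\xx_v$ with probability proportional to
$\nu_v(\zz)\prod_{e\text{ at }v}\sigma_e(\zz)$. Declare an error if this or
any earlier normalizing constant is zero.
\item If all variable nodes have values, output $\xx$. Otherwise return to
Step 1.
\end{enumerate}
\medskip

The {\em sweep decoder} is the max-product version of this algorithm. It
replaces each $\nu_i$ by $\widetilde\nu_i\equiv(1-\eta)\nu_i+\eta/q$. It
replaces the summations over configurations in (\ref{eq:w}) by maxima. In
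Step~3 it selects a maximizer.

The following lemma is proved in Section~\ref{sec:proof-exact}.

\begin{lem}
\label{lem:exact}
Both algorithms use only values $\xx_{v'}$ that have already been fixed,
and they take $O(q^{2\max\{b,\ell\}})$ operations per edge. Every output of
the generator satisfies $A\xx=\cc$. For $Z$ with distribution $\nu$, Step 3
of the generator draws from the conditional distribution of $Z_v$ given
\begin{equation}
  Z_{v'}=\xx_{v'}\ \ (t_{v'}<t_v),\qquad (AZ)_u=\cc_u\ \ (t_u<t_v),
  \label{eq:history}
\end{equation}
whenever this event has positive probability.
\end{lem}

The ideal generator would condition in (\ref{eq:history}) on all checks.
The next theorem shows that omitting the later ones has little effect, even
after the effect is summed over the whole block. Its proof is in
Section~\ref{sec:proof-generator}.

\begin{thm}
\label{thm:generator}
Suppose that $\sum_iH(\nu_i)\geq n(\rho+\gamma)$. For given $A$, let $P_A$
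be the distribution of $(Z,AZ)$, where $Z$ has distribution $\nu$. Let
$Q_A$ be the joint distribution of the output of the sweep generator and
$\cc$, where $\cc$ is uniform. Then
\[
  E_A\|P_A-Q_A\|\leq\zeta.
\]
\end{thm}

The corresponding joint distribution for the ideal generator is at distance
$\|A\nu-U\|\leq\|P_A-Q_A\|$ from $P_A$. Hence the sweep generator is within
$2\zeta$ of (\ref{eq:crng}) on average.

The guarantee for the decoder holds for each individual vector, so it can
be applied with a mismatched $\nu$. Its proof is in
Section~\ref{sec:proof-decoder}.

\begin{thm}
\label{thm:decoder}
If $\nu(\xx)\geq q^{-n(\rho-\gamma)}$, then the sweep decoder recovers
$\xx$ from $\cc=A\xx$ with probability at least $1-4\zeta$ over the choice
of $A$.
\end{thm}

\subsection{Pairs with Finitely Many States}
\label{sec:states}

Let $(\XX,\YY)$ have $S$ states. Divide the coordinates into consecutive
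segments of length $k$, and regard each segment of $X^n$ as one symbol of
$\GF(q^k)$. Let $\Sigma^*\equiv(\Sigma_0,\Sigma_k,\ldots,\Sigma_n)$. Given
$\Sigma^*$ and $Y^n=\yy$, the segments are independent. The distribution of
the $j$-th segment depends only on its two boundary states $a,a'$ and on
the $j$-th segment of $\yy$. Denote it by $\nu_j^{a,a'}$, and let it be
uniform where it is undefined.

To generate for $\mu_{X^n|Y^n}(\cdot|\yy)$, first draw $\Sigma^*$ from its
conditional distribution given $\yy$ by the forward--backward method. Then
run the sweep generator over $\GF(q^k)$ with the resulting product
distribution. To decode for $\mu_{X^n|Y^n}(\cdot|\yy)$, run the sweep
decoder over $\GF(q^k)$ with
\begin{equation}
  \nu_j\equiv S^{-2}\sum_{a,a'}\nu_j^{a,a'}.
  \label{eq:metric}
\end{equation}
For fixed $q,S,k$ these preparations take $O(n)$ operations. To generate or
decode for $\mu_{X^n}$, take $Y^n$ constant.

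\section{Proofs of Theorems}
\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:graph}}
\label{sec:proof-graph}

(i) Measure distances from the point $t-1/2$. The length of an edge of
$G_t$ is the sum of the distances of its ends. Suppose that $G_t$ has a
cycle, and take a node of the cycle with the largest distance $a$. Its two
cycle edges have lengths in $(a,2a]$, which contradicts
(\ref{eq:lacunary}).

The root has the least possible distance $1/2$. Suppose inductively that a
node has distance $a$ and its parent has distance $a'\leq a$. A shorter
edge at this node has length at most $(a+a')/2\leq a$, so it is not in
$G_t$. A longer edge is in $G_t$, and its other end has distance at least
$2(a+a')-a>a$. This proves the claim and continues the induction.

Before proving (ii) and (iii), recall that every even time has a variable
node and every odd time has a check node. Since $d_i$ has the parity of
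$i$, each node determines a parity such that
\begin{equation}
  \text{the node has an edge of length $d_i$ if $i$ has this parity and
  its depth is at least $5d_i$.}
  \label{eq:parity}
\end{equation}

(ii) A long edge has rank $1$ at both ends, and a short edge has rank at
least $2$ at both ends. It therefore suffices to consider an edge of length
$d_i$ with rank $s\geq5$ at one end. That end has $s-2$ longer short edges,
so its depth is at least $4d_{i+s-2}$. The other end then has depth at
least $3d_{i+s-2}\geq5d_{i+s-3}$. By (\ref{eq:parity}) it has at least
$(s-4)/2$ short edges longer than $d_i$. The rank at that end is thus at
least $2+(s-4)/2=s/2$.

(iii) A short edge of length $d_i$ requires $K^i\leq N$, which gives the
first claim. By (\ref{eq:parity}), a node of depth at least
$5d_{2s}=5K^{2s}$ has at least $s$ short edges, and so has degree greater
than $s$. Fewer than $10K^{2s}$ times have smaller depth.
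\eop

\subsection{Proof of Lemma~\ref{lem:count}}
\label{sec:proof-count}

Let $J$ be a cluster whose root has time $t$, and let $M=M(J)$. Every node
of $J$ has an edge in $G_t$, so its long edge is in $G_t$. Hence
$M\geq|J|$. Write $\deg_t$ for degrees in $G_t$. Since $J\cup\partial_tJ$
induces a tree,
\[
  \sum_{v\in J}\deg_tv=|J|+M-1<2M.
\]
Let $v\in J$ be different from the root. By Lemma~\ref{lem:graph}(i), its
parent edge has rank $\deg_tv$ at $v$. By Lemma~\ref{lem:graph}(ii), the
rank $s_v$ of that edge at the parent is at most $2\deg_tv$.

Visit the check nodes of the tree in breadth-first order. At each one,
write the word $0^{s_v}1$ for every child $v\in J$, and then write a single
$1$. The total length is at most $4M+M+M$, and we append zeros to make it
$6M$. The root and this string determine $J$, because every $G_t$-neighbor
of a node of $J$ belongs to the tree. The root has degree at most $M$, so
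by Lemma~\ref{lem:graph}(iii) it has at most $10K^{2M}$ possible positions.
The number of clusters with $M(J)=M$ is therefore at most
$10K^{2M}64^M\leq\Lambda^M$. Summing over $M\geq1$ proves the first bound.

Now let $J$ be any nonempty set of variable nodes, and let $t$ be its
earliest time. Let $J_1\subset J$ be the maximal cluster containing the
earliest node. Every edge between $\partial_tJ_1$ and $J$ lies in $G_t$. By
maximality, no node of $\partial_tJ_1$ has a neighbor in $J\setminus J_1$.
Thus
\[
  |\partial J|\geq M(J_1)+|\partial(J\setminus J_1)|.
\]
Repeating this step partitions $J$ into clusters $J_1,J_2,\ldots$ with
$|\partial J|\geq\sum_aM(J_a)$. Consequently
\[
  \sum_{J\neq\emptyset}\theta^{|\partial J|}
  \leq\prod_{J\text{ cluster}}\bigl(1+\theta^{M(J)}\bigr)-1
  \leq\exp(2\Lambda\theta)-1\leq4\Lambda\theta.
\]
Reflection gives the same bound for sets of check nodes.
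\eop

\subsection{Proof of Lemmas~\ref{lem:balance} and~\ref{lem:collision}}
\label{sec:proof-general}

Write $\mu(\xx)=\prod_i\mu(x_i|x_1^{i-1})$ in the original order of the
coordinates, with arbitrary conditional distributions after prefixes of
probability zero. Define the costs
\[
  \iota_i(\xx)\equiv-\log\bigl[(1-\eta)\mu(x_i|x_1^{i-1})+\eta/q\bigr]
  \in[0,L].
\]
They do not depend on the interleaver, and they satisfy
\begin{equation}
  \mu(x_i|x_1^{i-1})\leq q^{\gamma/4-\iota_i(\xx)}.
  \label{eq:cost}
\end{equation}
For a set $J$ of variable nodes, let $\iota_J(\xx)$ be the sum of the costs
of the coordinates assigned to $J$. Fix the coordinates outside $J$. Summing
over the others in decreasing order of their indices gives
\begin{equation}
  \sum_{\xx_J}q^{-\iota_J(\xx)}=1.
  \label{eq:kraft}
\end{equation}

For fixed $\xx$, the quantity $\iota_J(\xx)$ is a sum of $b|J|$ numbers
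sampled without replacement. We apply Hoeffding's inequality
(\ref{eq:hoeffding}) with deviation $\gamma bM/4$, where $M\geq|J|$. The
resulting bound is at most $\exp(-\gamma^2bM/(8L^2))\leq\theta^M$. If
$\mu(\xx)\geq q^{-n(\rho-\gamma)}$, then
$0\leq\sum_i\iota_i(\xx)\leq n(\rho-3\gamma/4)$ by (\ref{eq:cost}), and so
\begin{equation}
  P\bigl(\iota_J(\xx)>(\rho-\gamma/2)bM\bigr)\leq\theta^M
  \quad\text{for all }M\geq|J|.
  \label{eq:upper}
\end{equation}
Likewise, if $\sum_i\iota_i(\xx)\geq n(\rho+3\gamma/4)$, then
\begin{equation}
  P\bigl(\iota_J(\xx)<(\rho+\gamma/2)b|J|\bigr)\leq\theta^{|J|}.
  \label{eq:lower}
\end{equation}

We first prove Lemma~\ref{lem:balance}. Given the interleaver, call $\xx$
{\em spread} if $\iota_{\partial I}(\xx)\geq(\rho+\gamma/2)b|\partial I|$
for every nonempty set $I$ of check nodes. Let $Q$ be the restriction of
$\mu$ to the spread vectors, and let $|Q|$ be its total mass. By
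(\ref{eq:kraft}), at most $q^{n(\rho+3\gamma/4)}$ vectors have total cost
below $n(\rho+3\gamma/4)$. Those among them with
$\mu(\xx)\leq q^{-n(\rho+\gamma)}$ have total probability at most
$q^{-n\gamma/4}\leq\zeta$. By (\ref{eq:lower}) and Lemma~\ref{lem:count}, a
vector of total cost at least $n(\rho+3\gamma/4)$ fails to be spread with
probability at most $4\zeta$. Hence
\begin{equation}
  E[1-|Q|]\leq5\zeta+\mu\bigl(\{\xx:\mu(\xx)>q^{-n(\rho+\gamma)}\}\bigr).
  \label{eq:mass}
\end{equation}

For a spread vector, (\ref{eq:cost}) bounds the product of
$\mu(x_i|x_1^{i-1})$ over the coordinates in $\partial I$ by
$q^{-(\rho+\gamma/4)b|\partial I|}$. With these coordinates fixed, the
product over the remaining coordinates sums to one. Therefore
\[
  Q(\{\xx:\xx_{\partial I}=\zz\})\leq q^{-(\rho+\gamma/4)b|\partial I|}
  \leq q^{-\ell|I|}\theta^{|\partial I|}
  \quad\text{for every }\zz.
\]
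Two vectors give the same value at $u$ with probability $1$ if they agree
on $\partial\{u\}$, and with probability $q^{-\ell}$ otherwise. These
events are independent for different $u$. Averaging over the matrices $A_e$
and expanding the product, we obtain
\begin{align*}
  q^{\ell N}E\sum_{\cc}(AQ)(\cc)^2
  &=\sum_{\xx,\xx'}Q(\xx)Q(\xx')\prod_u
  \Bigl(1+(q^\ell-1)\mathbf 1[\xx_{\partial\{u\}}=\xx'_{\partial\{u\}}]\Bigr)\\
  &\leq|Q|^2+\sum_{I\neq\emptyset}\theta^{|\partial I|}
  \leq|Q|^2+4\zeta.
\end{align*}
The Cauchy--Schwarz inequality gives $E\|AQ-|Q|U\|\leq2\sqrt\zeta$. Since
$\|A\mu-U\|\leq\|AQ-|Q|U\|+2(1-|Q|)$, the lemma follows from
(\ref{eq:mass}).

We next prove Lemma~\ref{lem:collision}. Call $\xx$ {\em light} if
$\iota_J(\xx)\leq(\rho-\gamma/2)b|\partial J|$ for every nonempty set $J$
of variable nodes. Consider the decoder that looks for a unique light
vector with the given image. Fix $\xx$ with
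$\mu(\xx)\geq q^{-n(\rho-\gamma)}$. By (\ref{eq:upper}) and
Lemma~\ref{lem:count}, it fails to be light with probability at most
$4\zeta$. By (\ref{eq:kraft}), at most $q^{(\rho-\gamma/2)b|\partial J|}$
light vectors differ from $\xx$ exactly on the blocks of $J$. Each has the
same image as $\xx$ with probability $q^{-\ell|\partial J|}$. Thus another
light vector has this image with probability at most
$\sum_{J\neq\emptyset}\theta^{|\partial J|}\leq4\zeta$. For every
realization of the ensemble, the MAP estimate has no larger error
probability than this decoder.
\eop

\subsection{Proof of Lemma~\ref{lem:exact}}
\label{sec:proof-exact}

Let $t=t_v$. After the fixed values are substituted, the conditional
distribution given (\ref{eq:history}) has factor graph $G_t$, together with
isolated variables. Root the component of $v$ at $v$. By
Lemma~\ref{lem:graph}(i), the children of each other node are reached by
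its longer edges. The shorter edges at a check node of this tree are not in
$G_t$, so they lead to variables that are already fixed. Thus
(\ref{eq:pi})--(\ref{eq:sigma}) are the sum-product messages directed
toward the root of a tree, and they give the exact marginal at the
root~\cite{KFL01}. In the same way, the decoder computes the exact
max-marginal. The formulas do not involve $t$, so a stored message remains
valid whenever it is requested again.

Let $f$ be the next longer edge after $e$ at the relevant node. At a
variable node we have $\pi_e\propto\pi_f\sigma_f$, and at a check node we
have $w_e=w_f*A_f\pi_f$. The sum in (\ref{eq:sigma}) can be updated each
time a variable is fixed. This gives the stated cost per edge. Finally, the
last neighbor of $u$ to receive a value is the end of its long edge $e$.
The message $\sigma_e$ is the indicator of $(A\xx)_u=\cc_u$, so every
output of the generator satisfies every check.
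\eop

\subsection{Proof of Theorem~\ref{thm:generator}}
\label{sec:proof-generator}

We reduce the distance to a sum over check nodes, and then show that the
term of a check node decreases geometrically with its degree. Until the
last step of the proof, the interleaver is fixed and expectations are over
$Z$ and the matrices $A_e$. All messages are evaluated at $\xx=Z$ and
$\cc=AZ$.

\medskip\noindent{\em Reduction to single checks.}
Order all nodes by time, with a variable node before a check node of the
same time. Both $P_A$ and $Q_A$ can be generated in this order. By
Lemma~\ref{lem:exact}, they use the same conditional distribution at each
variable node. At a check node $u$, the distribution $Q_A$ uses $U$. Apply
Lemma~\ref{lem:graph}(i) to $G_{t_u+1}$, rooted at $u$. It shows that under
$P_A$, given the values of all preceding nodes, the neighbors of $u$ are
independent with distributions $\pi_e$. Thus $P_A$ uses
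$\conv_{e\text{ at }u}A_e\pi_e$ at $u$. For $1\leq s\leq\deg u$ define
\[
  \tau(u,s)\equiv
  E\Bigl\|\conv_{e\text{ of rank}\leq s\text{ at }u}A_e\pi_e-U\Bigr\|.
\]
Coupling the two processes optimally until they first differ gives
\begin{equation}
  E\|P_A-Q_A\|\leq\sum_u\tau(u,\deg u).
  \label{eq:hybrid}
\end{equation}

\medskip\noindent{\em Independence of branches.}
For $e=(u,v)$ put
\[
  W_e\equiv\sum_{f=(u,v')\succ_ue}A_fZ_{v'},\qquad
  O_e\equiv A_eZ_v+W_e,
\]
so that $\sigma_e(\zz)=w_e(O_e-A_e\zz)$. Define collections of random
variables recursively by
\[
  \F_e\equiv(A_f,O_f,\G_f)_{f\succ_ve},\qquad
  \G_e\equiv(A_f,\F_f)_{f\succ_ue}.
\]
The {\em branch} at an end of $e$ consists of that end and everything
reached from it along successively longer edges, starting with an edge
longer than $e$. The pair $(Z_v,\F_e)$ is a function of the blocks and
matrices in the branch at $v$. The pair $(W_e,\G_e)$ is a function of those
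in the branch at $u$.

At a common node, the time interval spanned by a longer edge contains that
of a shorter edge. Hence the edges at any one node, together with the
branches at their other ends, lie in a single forest $G_t$. These branches
are therefore disjoint and avoid that node, and the corresponding random
variables are independent. By induction, $\pi_e$ is the conditional
distribution of $Z_v$ given $\F_e$, and $w_e$ is that of $W_e$ given
$\G_e$. For a short edge $f$ of rank $s$ at its check node $u'$, put
\[
  \tau_f\equiv E\|w_f-U\|=\tau(u',s-1).
\]
For a long edge $f$ we have $W_f=0$.

\medskip\noindent{\em A recursive bound.}
Let
\[
  \theta_v\equiv\nu_v\bigl(\{\zz:\nu_v(\zz)>q^{-\ell-\gamma b/2}\}\bigr).
\]
For the long edge $e=(u,v_0)$ at $u$ we have $\pi_e=\nu_{v_0}$.
Lemma~\ref{lem:lhl} in the Appendix gives
\begin{equation}
  E\|A_e\pi_e-U\|\leq2\theta_{v_0}+q^{-\gamma b/4}\leq2\theta_{v_0}+\theta.
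  \label{eq:top}
\end{equation}

Next let $\Gamma$ be a set of $g$ short edges at $u$, and let
\[
  \Delta_\Gamma\equiv E\Bigl\|\conv_{e\in\Gamma}A_e\pi_e-U\Bigr\|.
\]
This is the distance of $\sum_{e=(u,v)\in\Gamma}A_eZ_v$ from being uniform
and independent of $(A_e,\F_e)_{e\in\Gamma}$. For every $e=(u,v)\in\Gamma$
and every short edge $f\succ_ve$, replace $W_f$ by an independent uniform
vector. By the independence of the branches, each replacement changes the
joint distribution by at most $\tau_f$. It therefore changes
$\Delta_\Gamma$ by at most $2\tau_f$.

After the replacements, the vectors $O_f$ of these short edges are uniform
and independent of everything else. The only remaining information about
the $g$ blocks $Z_v$ consists of their images under the matrices of their
long edges. Given these matrices, this information takes at most
$q^{g\ell}$ values. Outside an event of probability at most
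$\sum_v\theta_v$, the joint probability of the $g$ blocks is at most
$q^{-g(\ell+\gamma b/2)}$. The hypothesis implies $\ell\leq b$, and we have
$g\gamma\geq4$. Hence the square-root term in Lemma~\ref{lem:lhl} is at
most
\[
  \bigl(q^{\ell}\,q^{g\ell}\,q^{-g(\ell+\gamma b/2)}\bigr)^{1/2}
  \leq q^{-b/2}\leq\theta.
\]
We conclude that
\begin{equation}
  \Delta_\Gamma\leq\theta+2\sum_{e=(u,v)\in\Gamma}
  \Bigl(\theta_v+\sum_{\text{short }f\succ_ve}\tau_f\Bigr).
  \label{eq:group}
\end{equation}

For distributions $p,p'$ on $\X^\ell$ we have $p*p'-U=(p-U)*(p'-U)$. Thus
$\|p*p'-U\|\leq\|p-U\|\,\|p'-U\|$. We also have $\|p*p'-U\|\leq\|p-U\|$.
Form $\lfloor(s-1)/g\rfloor$ disjoint groups $\Gamma$ of $g$ edges from the
edges of ranks $2,\ldots,s$ at $u$. The factors $A_e\pi_e$ at $u$ are
independent, so (\ref{eq:top}) and (\ref{eq:group}) give
\begin{equation}
  \tau(u,s)\leq(\theta+2\theta_{v_0})\prod_\Gamma
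  \Bigl[\theta+2\sum_{e=(u,v)\in\Gamma}
  \Bigl(\theta_v+\sum_{\text{short }f\succ_ve}\tau_f\Bigr)\Bigr].
  \label{eq:recursion}
\end{equation}
Define $\overline\tau(u,s)$ and $\overline\tau_f$ by the same recursion
with equality, starting from the longest edges. Then
$\tau\leq\overline\tau$. Each $\overline\tau(u,s)$ is a polynomial in the
numbers $\theta_v$ with nonnegative coefficients. Different factors in
(\ref{eq:recursion}) involve disjoint branches, so this polynomial is
multilinear.

\medskip\noindent{\em Averaging over the interleaver.}
Let $\lambda\equiv\gamma/18$, $I_i\equiv-\log\nu_i(Z_i)$ and
$\phi_i\equiv E\exp(-\lambda I_i)$. Since $\exp(-a)\leq1-a+a^2/2$ for
$a\geq0$, the hypothesis and (\ref{eq:second}) give
\[
  \frac1n\sum_i\phi_i\leq\exp\bigl(-\lambda(\rho+\gamma)+9\lambda^2/2\bigr).
\]
Markov's inequality gives
$\theta_v\leq\exp(\lambda(\rho+\gamma/2)b)\prod_i\phi_i$, where the product
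is over the block of $v$. For any set $V$ of variable nodes, Maclaurin's
inequality (\ref{eq:maclaurin}) now shows that the average over the
interleaver satisfies
\[
  E\prod_{v\in V}\theta_v
  \leq\exp\bigl(b|V|(-\lambda\gamma/2+9\lambda^2/2)\bigr)
  =\exp\bigl(-\gamma^2b|V|/72\bigr)\leq\theta^{|V|}.
\]
By multilinearity, the average of $\overline\tau(u,s)$ is at most its value
$\tau^*(u,s)$ at the point where every $\theta_v$ equals $\theta$.

Put $\kappa\equiv40g^2\theta\leq1/2$. We show by induction along the
recursion that
\begin{equation}
  \tau^*(u,s)\leq3\theta\kappa^{\lfloor(s-1)/g\rfloor}.
  \label{eq:decay}
\end{equation}
Consider the innermost sum of (\ref{eq:recursion}). An edge $f$ of rank $j$
at $v$ has rank $s'\geq\max\{2,j/2\}$ at its check node, by
Lemma~\ref{lem:graph}(ii). By induction it contributes at most
$3\theta\kappa^{\lfloor(s'-2)/g\rfloor}$. This exponent is at least $i$
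when $j\geq2gi+3$. The innermost sum is therefore at most
$3\theta(2g+1)\sum_{i\geq0}\kappa^i\leq18g\theta$. Each square bracket is
then at most $\theta+2g(\theta+18g\theta)\leq\kappa$, which proves
(\ref{eq:decay}).

By Lemma~\ref{lem:graph}(iii), at most $10K^{2g(i+1)}$ check nodes satisfy
$\lfloor(\deg u-1)/g\rfloor=i$. Since $\kappa K^{2g}=\zeta\leq1/2$, it
follows from (\ref{eq:hybrid}) and (\ref{eq:decay}) that
\[
  E_A\|P_A-Q_A\|\leq30\theta K^{2g}\sum_{i\geq0}\zeta^i
  \leq60\theta K^{2g}\leq\zeta.
\]
\eop

\subsection{Proof of Theorem~\ref{thm:decoder}}
\label{sec:proof-decoder}

Use the costs $\iota_i(\xx)=-\log\widetilde\nu_i(x_i)$, which are those of
Section~\ref{sec:proof-general} for $\mu=\nu$. Suppose that the first wrong
decision is made at $v$, and let $t=t_v$. Consider the assignments to the
component of $v$ in $G_t$ that satisfy its checks, with the earlier blocks
at their true values. One such assignment is $\xx$. The decoder computes
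exact max-marginals, so some assignment $\xx'$ of minimum cost has
$\xx'_v\neq\xx_v$.

Let $J$ be the maximal cluster containing $v$ on whose blocks $\xx'$ and
$\xx$ all differ. At each check node of $\partial_tJ$, the two assignments
agree on all neighbors outside $J$. Replacing $\xx'_J$ by $\xx_J$ therefore
leaves every check of the component satisfied. By minimality,
\begin{equation}
  \iota_J(\xx')\leq\iota_J(\xx),\qquad
  \sum_{e=(u,v'):\,v'\in J}A_e(\xx'_{v'}-\xx_{v'})=0
  \quad(u\in\partial_tJ).
  \label{eq:witness}
\end{equation}

Fix a cluster $J$ and let $M=M(J)$. By (\ref{eq:upper}), we have
$\iota_J(\xx)\leq(\rho-\gamma/2)bM$ except with probability $\theta^M$. In
that case (\ref{eq:kraft}) leaves at most $q^{(\rho-\gamma/2)bM}$
candidates for $\xx'_J$. A candidate that differs from $\xx$ on every block
of $J$ satisfies the equations in (\ref{eq:witness}) with probability
$q^{-\ell M}$. Hence the probability that (\ref{eq:witness}) has such a
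solution is at most $2\theta^M$. Summing over clusters by
Lemma~\ref{lem:count} gives the bound $4\Lambda\theta\leq4\zeta$.
\eop

\subsection{Proof of Theorems~\ref{thm:channel} and~\ref{thm:lossy}}
\label{sec:proof-main}

\noindent{\em Choice of the ensemble.}
Let $k$ be the least positive integer with $16\log S\leq k\e$. We use the
lacunary ensemble over $\GF(q^k)$, so $q^k$ replaces $q$ in
(\ref{eq:constants}). Rates per segment to base $q^k$ equal rates per
symbol to base $q$. Put $\gamma\equiv\e/2$ and
$K\equiv2\lceil2/\delta\rceil$. Let $b$ be the least integer with
$b\geq8/\e$ and $\zeta\leq(\delta/50)^2$. Then $b=O(\log K)$. Here and
below, implied constants depend only on $q,S,\e$.

If $n$ is not a multiple of $3bk$, extend $X^n$ by fewer than $3bk$
deterministic zeros, and delete the corresponding columns from the final
matrices. These symbols are not transmitted, and they do not change the
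spectral entropy rates or the number of states. In the analysis we may
therefore assume that $3bk$ divides $n$.

Draw a matrix with $\ell=\lceil rb\rceil+\lceil Rb\rceil$. At each check
node, give the first $\lceil rb\rceil$ rows to $A$ and the others to $B$.
Both $A$ and the stacked matrix $(A,B)$ follow lacunary ensembles. Their
rates lie in $[r,r+\e/8]$ and $[r+R,r+R+\e/4]$, respectively. Expand each
entry into a $k\times k$ matrix over $\GF(q)$. For large $n$, the numbers
of rows are as stated, and the weights are
$O(b(1+\log_Kn))=O(\log n)$. By Lemma~\ref{lem:exact} and
Section~\ref{sec:states}, the algorithms take
$q^{O(b)}n\log n=K^{O(1)}n\log n$ operations, including multiplication by
$B$. This determines $C$.

We now prove two claims about a matrix $F$ drawn from this ensemble with
rate $\rho$.

\medskip\noindent{\em Claim 1 (generation).}
Suppose that $\rho\leq\uH(\XX|\YY)-3\e/4$. Let $P_F$ be the distribution of
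$(X^n,Y^n,FX^n)$. Let $\bs$ be uniform and independent of $Y^n$. Let
$\widetilde X^n$ be generated for $\mu_{X^n|Y^n}(\cdot|Y^n)$ under the
constraint $F\xx=\bs$. Denote the distribution of
$(\widetilde X^n,Y^n,\bs)$ by $Q^*_F$ for the ideal generator and by $Q_F$
for the sweep generator. Then
\[
  E\|Q^*_F-P_F\|\leq12\sqrt\zeta+o(1).
\]
If the pair has $S$ states, then also $E\|Q_F-P_F\|\leq\zeta+o(1)$.

Under $P_F$ and $Q^*_F$, the first component has the same conditional
distribution given the other two, wherever the former is defined. Hence
$\|Q^*_F-P_F\|$ is the average over $Y^n$ of
$\|F\mu_{X^n|Y^n}(\cdot|Y^n)-U\|$. Since $\rho+\gamma<\uH(\XX|\YY)$, the
first bound follows from Lemma~\ref{lem:balance}.

For the second bound, note that $\Sigma^*$ takes at most
$S^{2n/k}\leq q^{n\e/8}$ values. With probability at least $1-1/n$ we thus
have $\mu(\Sigma^*|Y^n)\geq q^{-n\e/8}/n$, and then
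\[
  \mu(X^n|\Sigma^*,Y^n)\leq\frac{\mu(X^n|Y^n)}{\mu(\Sigma^*|Y^n)}
  \leq nq^{n\e/8}\mu(X^n|Y^n).
\]
Since $\rho+\gamma\leq\uH(\XX|\YY)-\e/4$, it follows that
\[
  -\tfrac1n\log\mu(X^n|\Sigma^*,Y^n)\geq\rho+\gamma+\e/16
\]
with probability tending to one. Given $(\Sigma^*,Y^n)$, the left side is
an average of $n/k$ independent terms. Each has variance at most $9$ by
(\ref{eq:second}). By Chebyshev's inequality, the conditional mean of this
average is at least $\rho+\gamma$ with probability tending to one. That is
the hypothesis of Theorem~\ref{thm:generator} for the conditional product
distribution. Applying the theorem and averaging over $(\Sigma^*,Y^n)$
proves the claim.

\medskip\noindent{\em Claim 2 (decoding).}
Suppose that $\rho\geq\oH(\XX|\YY)+\e$. Then the MAP decoder recovers $X^n$
from $(FX^n,Y^n)$ with average error probability at most $8\zeta+o(1)$. If
the pair has $S$ states, the sweep decoder has average error probability at
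most $4\zeta+o(1)$.

The first bound is Lemma~\ref{lem:collision}, applied for each value of
$Y^n$. For the second, the event $\mu(X^n|\Sigma^*,Y^n)<\mu(X^n|Y^n)/n$ has
probability at most $1/n$, as is seen by summing over the values of $X^n$.
Outside this event, the product $\nu$ of the distributions
(\ref{eq:metric}) satisfies
\[
  \nu(X^n)\geq S^{-2n/k}\mu(X^n|\Sigma^*,Y^n)
  \geq q^{-n\e/8}\mu(X^n|Y^n)/n.
\]
Thus $\nu(X^n)\geq q^{-n(\rho-\gamma)}$ with probability tending to one.
Theorem~\ref{thm:decoder} proves the claim.

\medskip\noindent{\em The channel code.}
Apply Claim 1 with $F=(A,B)$ and constant side information. For either
encoder, it bounds the distance of the distribution of
$(\widetilde X^n,\cc,\mm)$ from that of $(X^n,AX^n,BX^n)$. Passing the
first component through the channel does not increase this distance. Under
the second distribution, the message is decoded correctly whenever $X^n$ is
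recovered from $(AX^n,Y^n)$. Claim~2 with $F=A$ bounds the probability that
this fails.

\medskip\noindent{\em The lossy source code.}
Apply Claim 1 with $F=A$ and side information $Y^n$. Apply Claim 2 with
$F=(A,B)$ and constant side information. Together they bound, for either
code, the distance between the distribution of
$(\text{reproduction},Y^n,\cc)$ and that of $(X^n,Y^n,AX^n)$. Under the
latter distribution the probability of excess distortion is
$p_n\equiv P(d_n(X^n,Y^n)>D)$.

\medskip
Put $p_n\equiv0$ for the channel code. In both problems the ideal code has
average error probability at most $p_n+6\sqrt\zeta+8\zeta+o(1)$. In case
(b), the sweep code has average error probability at most
$p_n+5\zeta+o(1)$, and the average distance between the generators is at
most $13\sqrt\zeta+o(1)$. Since $\sqrt\zeta\leq\delta/50$, this proves the
averaged bounds.

It remains to obtain one triple satisfying all the bounds in case (b).
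For given $(A,B,\cc)$, add the following three quantities:
\begin{itemize}
\item the probability, with the ideal generator, of a declared error or, in
the lossy case, of $d_n(\widetilde X^n,Y^n)>D$;
\item the probability, with the ideal generator, that it produces an output
which at least one of the two decoders fails to recover;
\item the distance between the two generators.
\end{itemize}
This sum bounds the error probabilities of both codes. Its average is at
most $p_n+25\sqrt\zeta+12\zeta+o(1)$, which is below $p_n+\delta$ for large
$n$. For the channel code the sum also bounds the distance, so any triple
at or below the average has all the required properties.

For the lossy code we must also keep the distance small when $p_n>0$. Run
the whole construction with $\delta'\equiv\delta^2/4$ in place of $\delta$;
this changes only $C$, and we use this ensemble for both theorems. By
Markov's inequality, the triples whose distance exceeds $\delta$ have
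probability at most $\delta/4$. Truncate the above sum at $1$, so that it
still bounds both error probabilities. Conditioning on the remaining
triples raises its average by at most $\delta/4$. Hence one of them has
truncated sum at most $p_n+\delta'+\delta/4\leq p_n+\delta$.
\eop

\subsection{Proof of Corollary~\ref{cor:stationary}}
\label{sec:proof-stationary}

We may assume $\delta<1$. Let
$f_k\equiv-\frac1k\log\mu_{X^k|Y^k}(X^k|Y^k)$. By the definition of
$\oH(\XX|\YY)$, the positive part $[f_k-\oH(\XX|\YY)]^+$ tends to zero in
probability. By (\ref{eq:second}) we have $Ef_k^2\leq9$, so it also tends
to zero in mean. Choose $k$ with $16\log S\leq k\e$ for which this mean is
at most $\e\delta/8$.

Use the construction of Section~\ref{sec:proof-main} with this $k$. Claim 1
is needed only for $\XX$, so it still applies. In the decoder, replace
(\ref{eq:metric}) by $\mu_{X^k|Y^k}$ evaluated at the $j$-th segment of
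$\yy$. For an incomplete last segment use its own conditional distribution;
its contribution to the rate tends to zero in probability. By stationarity
and Markov's inequality,
\[
  P\bigl(-\tfrac1n\log\nu(X^n)>\oH(\XX|\YY)+\e/2\bigr)\leq\delta/2+o(1).
\]
By Theorem~\ref{thm:decoder}, the average error probability of the sweep
code is at most $\delta/2+5\zeta+o(1)$. This is less than $\delta$ for
large $n$.
\eop

\appendix

We record the standard estimates used above.

\subsection{Sampling without Replacement}

Let $I$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $j$, and
let $a_1,\ldots,a_n$ have mean $\overline a$. If all $a_i\in[0,L]$, then
Hoeffding's inequality \cite[Theorems 2 and 4]{H63} states that
\begin{equation}
  P\Bigl(\sum_{i\in I}a_i-j\overline a\geq x\Bigr)
  \leq\exp\Bigl(-\frac{2x^2}{jL^2}\Bigr)\qquad(x>0).
  \label{eq:hoeffding}
\end{equation}
The same bound holds for the lower tail. If all $a_i\geq0$, then
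Maclaurin's inequality for elementary symmetric means states that
\begin{equation}
  E\prod_{i\in I}a_i\leq\overline a^{\,j}.
  \label{eq:maclaurin}
\end{equation}

\subsection{Second Moment of the Self-Information}

Let $Z$ have distribution $\nu$ on a set of $q\geq2$ elements. Then
$P(-\log_q\nu(Z)>x)\leq q^{1-x}\leq2^{1-x}$ for $x\geq1$. Hence
\begin{equation}
  E\bigl[(\log_q\nu(Z))^2\bigr]\leq1+\int_1^\infty2x\,2^{1-x}\,dx<9.
  \label{eq:second}
\end{equation}

\subsection{Leftover Hash Lemma}

The following is a form of the lemma of \cite{ILL89}.

\begin{lem}
\label{lem:lhl}
Let $Z$ have distribution $\nu$ on $\X^j$, and suppose that
$\nu(\{\zz:\nu(\zz)>\alpha\})\leq\beta$. Let $\varphi$ be a function with
at most $M$ values, and let $F$ be an independent uniform $\ell\times j$
matrix. Then
\[
  E_F\bigl\|\mu_{FZ,\varphi(Z)}-U\times\mu_{\varphi(Z)}\bigr\|
  \leq2\beta+\sqrt{q^\ell M\alpha}.
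\]
\end{lem}
\noindent{\em Proof:}
Let $Q$ be the restriction of $\nu$ to $\{\zz:\nu(\zz)\leq\alpha\}$.
Replacing $\nu$ by $Q$ changes the left side by at most $2\beta$. Two
distinct vectors have the same image under $F$ with probability
$q^{-\ell}$. Therefore
\[
  E_F\sum_{\bs,o}\bigl[Q(F\zz=\bs,\varphi(\zz)=o)
  -q^{-\ell}Q(\varphi(\zz)=o)\bigr]^2
  =(1-q^{-\ell})\sum_{\zz}Q(\zz)^2\leq\alpha.
\]
The sum on the left has at most $q^\ell M$ terms, so the Cauchy--Schwarz
inequality completes the proof.
\eop

\end{document}
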